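\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}

\title{Universal approximation by Potential Fredholm Neural Networks:\\
a short proof valid at every depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Georgiou, Siettos and Yannacopoulos introduced the Potential Fredholm Neural Network (PFNN) for inverse source problems in elliptic PDEs. Their main theorem states that a suitable neural model of the source brings the output of the PFNN uniformly close to the true solution. We give a short proof that neither solves the boundary integral equation nor uses the convergence of the fixed-point scheme. It has two steps: the error of the PFNN is at most a constant times the error of its volume potential alone, and volume potentials are dense in the continuous functions on the closed domain. We obtain the theorem on every bounded $C^2$ domain, in every dimension $d\ge2$, and for every prescribed number of layers. The Poisson and semi-linear versions are also proved.
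\end{abstract}

\section{Introduction}

Neural networks are now widely used for forward and inverse problems in PDEs. Physics-informed networks \cite{raissi} impose the equation through the loss function, whereas methods such as BINet \cite{binet} build it into the model through layer potentials. Fredholm Neural Networks \cite{fnn} go further and prescribe the weights, so that each layer performs one step of a fixed-point iteration. They have since been extended to the learning of contractive integral operators \cite{fredino}.

In \cite{pfnn}, Georgiou, Siettos and Yannacopoulos combine a Fredholm Neural Network with the double layer potential to form the Potential Fredholm Neural Network (PFNN). Their main result is a Universal Approximation Theorem for the inverse source problem \cite[Theorem 3.8]{pfnn}, and theirs is the only earlier proof that we know of. It starts from the exact solution of the Boundary Integral Equation (BIE) and a reformulation of the double layer potential (Theorem 2.4 and Proposition 3.4 there). It then needs the hidden layers to converge to that solution, under a hypothesis of contractivity, or of non-expansiveness and metric subregularity (Proposition 3.5). Next, the forward error is split into four terms, which are estimated separately (Proposition 3.6). Finally, the error in the source is propagated through each part of the network.

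Here we show that none of these steps is needed. As stressed in \cite{pfnn}, the aim is a source that reproduces the solution $u$, and it does not have to be the true source. The hidden layers of the PFNN receive only the difference between the boundary data and the volume potential of the source. Hence, if that potential is already close to $u$ up to the boundary, the hidden layers receive a small input and return a small output, whether or not the iteration converges. It remains to find such a potential, which takes one orthogonal projection and one barrier.

This last step is classical in spirit, and we claim no novelty for it. Uniform approximation by potentials and by solutions of elliptic equations goes back to Keldysh \cite{keldysh}, Deny \cite{deny} and Browder \cite{browder}. The closest results are the density theorems behind the method of fundamental solutions; see Smyrlis \cite{smyrlis}, who extends work of Kupradze--Aleksidze and Bogomolny. We do not rely on these theorems. We prove what we need directly, using Cartan's description of balayage as a projection \cite{cartan}, Hopf's barrier and Stampacchia's truncation argument (see \cite[Lemma 3.4 and Theorem 8.1]{gt}). Our contribution is the reduction of the PFNN theorem to this density statement.

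Section \ref{prelim} fixes the notation and the standard facts that we use. In section \ref{main} we recall the PFNN and prove the theorem. Section \ref{quad} describes the quadrature rules to which it applies, and section \ref{conclusion} discusses its scope. The Poisson PDE is treated in Appendix \ref{app}.

\section{Mathematical Preliminaries}\label{prelim}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded domain with $C^2$ boundary and outward normal $n_y$. We write $\|h\|_{\mathcal A}=\sup_{\mathcal A}|h|$, and omit the subscript when $\mathcal A=\Ob$.

By the uniform interior sphere condition \cite[Section 14.6]{gt}, there is $r>0$ such that $\Omega$ is a union of open balls of radius $2r$. In terms of the compact set $Z=\{z\in\Omega:\dist(z,\partial\Omega)\ge2r\}$, this reads:
\begin{equation}\label{balls}
\Omega=\{x\in\R^d:\dist(x,Z)<2r\}.
\end{equation}

\subsection{Neural Network models}

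Fix a continuous activation $\alpha:\R\to\R$ that is not a polynomial, such as $\tanh$. A \emph{source model} is a shallow network $\psi_\theta(x)=\sum_{i=1}^{p}c_i\,\alpha(a_i\cdot x+b_i)$, where $p\in\mathbb N$ and $\theta=(a_i,b_i,c_i)_{i\le p}$.

\begin{theorem}[\cite{leshno}]\label{uat}
The source models are dense in $C(\Ob)$.
\end{theorem}

\subsection{Potential Theory}

Let $\lambda>0$ and $\cL=\Delta-\lambda$. The Helmholtz problem of \cite{pfnn} is:
\begin{equation}\label{pde}
\cL u=\psi \ \text{ in }\Omega,\qquad u=f\ \text{ on }\partial\Omega,\qquad u\in C(\Ob).
\end{equation}
Its fundamental solution $\Phi(x,y)=\Phi(x-y)$ is the modified Bessel kernel, that is, the negative, integrable function with Fourier transform $-1/(|\xi|^2+\lambda)$. The volume potential
\[
V\varphi(x)=\int_\Omega\Phi(x,y)\varphi(y)\,dy
\]
therefore satisfies $\|V\varphi\|\le\|\varphi\|/\lambda$. Taking Fourier transforms, we also have:
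\begin{equation}\label{invert}
v=V(\cL v)\qquad\text{for every smooth } v\in L^2(\R^d)\text{ with }\cL v\in C_c^\infty(\Omega).
\end{equation}

\section{Methodology: Reduction to Volume Potentials}\label{main}

\subsection{Construction of the Potential Fredholm Neural Network}

We write the network of \cite[Propositions 2.2 and 3.4]{pfnn} in operator form. As in that paper, $\tilde\int$ denotes an integral discretized at level $N$, and $x^*$ is a boundary point nearest to $x$ (any choice will do if there are several). Define:
\begin{align*}
V_N\varphi(x)&=\tilde\int_{\Omega}\Phi(x,y)\varphi(y)\,dy, && x\in\Ob,\\
K_N\beta(x)&=\tilde\int_{\partial\Omega}\beta(y)\frac{\partial\Phi(x,y)}{\partial n_y}\,d\sigma_y, && x\in\partial\Omega,\\
O_N\beta(x)&=\tilde\int_{\partial\Omega}\big(\beta(y)-\beta(x^*)\big)
\Big(\frac{\partial\Phi(x,y)}{\partial n_y}-\frac{\partial\Phi(x^*,y)}{\partial n_y}\Big)d\sigma_y\\
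&\qquad+\Big(\frac12+\lambda V_N1(x)-\lambda V_N1(x^*)\Big)\beta(x^*)+K_N\beta(x^*), && x\in\Ob.
\end{align*}
Fix $\kappa\in(0,1)$. Given boundary data $f$ and a source $\varphi$, the first $M$ layers perform Krasnosel'skii--Mann steps for the BIE:
\begin{equation}\label{layers}
g=2\big(f-V_N\varphi|_{\partial\Omega}\big),\qquad \beta_0=0,\qquad
\beta_m=(1-\kappa)\beta_{m-1}+\kappa\big(g-2K_N\beta_{m-1}\big).
\end{equation}
The output of the network is:
\begin{equation}\label{output}
PFNN_M(\cdot\,;\varphi)=O_N\beta_M+V_N\varphi .
\end{equation}

In \cite{pfnn} the quadrature scheme is left arbitrary, and its errors are taken to vanish as $N\to\infty$. We need only the following two properties, which every convergent scheme has (see section \ref{quad}).

\begin{definition}\label{admissible}
The discretization is \emph{admissible} if:
\begin{itemize}
\item[(Q1)] $\|V_N\varphi-V\varphi\|\to0$ as $N\to\infty$, for every $\varphi\in C(\Ob)$;
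\item[(Q2)] there is a constant $\Lambda$ such that $\|K_N\beta\|_{\partial\Omega}\le\Lambda\|\beta\|_{\partial\Omega}$ and $\|O_N\beta\|\le\Lambda\|\beta\|_{\partial\Omega}$, for all $N$ and all bounded densities $\beta$.
\end{itemize}
\end{definition}

We fix an admissible discretization for the rest of this section.

\subsection{Error analysis and universal approximation}

We first show that the error of the whole network is controlled by that of its volume term.

\begin{proposition}[Error bound for the PFNN]\label{bound}
Let $u,\varphi\in C(\Ob)$ and $f=u|_{\partial\Omega}$. Then, for all $M$ and $N$:
\[
\|u-PFNN_M(\cdot\,;\varphi)\|\le(1+2\Lambda)^M\,\|u-V_N\varphi\|.
\]
\end{proposition}

\begin{proof}
Let $E=\|u-V_N\varphi\|$. Since $\|g\|_{\partial\Omega}\le2E$, the recursion \eqref{layers} gives
$\|\beta_m\|_{\partial\Omega}\le(1+2\Lambda)\|\beta_{m-1}\|_{\partial\Omega}+2E$.
Hence $t_m=E+\Lambda\|\beta_m\|_{\partial\Omega}$ satisfies $t_0=E$ and $t_m\le(1+2\Lambda)t_{m-1}$. By \eqref{output}, the error is at most $t_M$.
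\end{proof}

Next, we show that the volume term can be made accurate up to the boundary.

\begin{lemma}[Density of volume potentials]\label{density}
The functions $V\varphi$, with $\varphi\in C_c^\infty(\Omega)$, are dense in $C(\Ob)$.
\end{lemma}

\begin{proof}
By extension and mollification, it suffices to approximate a function $w\in C_c^\infty(\R^d)$ on $\Ob$. For $0<\delta<r/2$, put $R=2r-2\delta$ and $F=\{x:\dist(x,Z)\le R\}$. We keep $w$ on $F$, replace it by a solution of the homogeneous equation outside $F$, and check that this changes it very little near $\Ob$.

\medskip\noindent\emph{Step 1: the potential.}
Give $H^1(\R^d)$ the inner product $\langle h,\zeta\rangle=\int(\nabla h\cdot\nabla\zeta+\lambda h\zeta)$. Let $e$ be the orthogonal projection of $w$ onto the closed subspace $H=\{\zeta:\zeta=0\text{ a.e.\ on }F\}$, so that:
\begin{equation}\label{proj}
\langle e,\zeta\rangle=\langle w,\zeta\rangle=-\int\zeta\,\cL w\qquad\text{for all }\zeta\in H.
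\end{equation}
Taking $\zeta\in C_c^\infty(\R^d\setminus F)$ shows that the distribution $\cL(w-e)$ is supported in $F$. Let $\rho_\delta$ be a standard mollifier of radius $\delta$, and set $v=(w-e)*\rho_\delta$ and $\varphi=\cL v$. Then $\varphi$ is supported in $\{\dist(\cdot,Z)\le2r-\delta\}$. Thus $\varphi\in C_c^\infty(\Omega)$ by \eqref{balls}, and $v=V\varphi$ by \eqref{invert}.

\medskip\noindent\emph{Step 2: the barrier.}
For $A>0$ and $\gamma(s)=A\exp(-d\,s^2/r^2)$, we have:
\[
\Delta_x\,\gamma(|x-z|)=\frac{2d^2}{r^4}\big(2|x-z|^2-r^2\big)\,\gamma(|x-z|).
\]
This is positive for $|x-z|\ge r$. Since $Z$ and the support of $w$ are compact, we can fix $A$, independently of $\delta$, so that it is at least $|\cL w(x)|$ whenever $z\in Z$ and $|x-z|\ge r$.

Fix $z\in Z$ and let $b(x)=\gamma(R)-\gamma(|x-z|)$. Outside $F$ we have $|x-z|>R>r$, and so $b>0$ and $\Delta b\le-|\cL w|$ there. Consider $\zeta=(e-b^+)^+$. It vanishes a.e.\ on $F$. By the chain rule \cite[Lemma 7.6]{gt}, we have $\nabla\zeta=\nabla(e-b)$ a.e.\ on $\{\zeta>0\}$, where also $\zeta\le e$, and $\nabla\zeta=0$ a.e.\ elsewhere. Hence $\zeta\in H$, and \eqref{proj} gives:
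\[
\langle\zeta,\zeta\rangle\le\langle e,\zeta\rangle-\int\nabla b\cdot\nabla\zeta
=\int(\Delta b-\cL w)\,\zeta\le0,
\]
where the integration by parts is valid because $\nabla b$ is a Schwartz function. Therefore $e\le b^+$ a.e. The same argument for $-w$ yields $|e|\le b^+$ a.e.

\medskip\noindent\emph{Step 3: the error.}
Given $x\in\Ob$, choose $z\in Z$ with $|x-z|\le2r$. If $|y-x|\le\delta$, then $|y-z|\le R+3\delta$, and so $b^+(y)\le3\delta\sup|\gamma'|$. Consequently:
\[
|w(x)-v(x)|\le|w(x)-(w*\rho_\delta)(x)|+|(e*\rho_\delta)(x)|
\le\delta\big(\sup|\nabla w|+3\sup|\gamma'|\big).
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

The main result now follows.

\begin{theorem}[Universal Approximation Theorem via PFNNs]\label{theorem}
Let $u$ solve \eqref{pde}, and let the discretization be admissible. For every depth $M\ge1$ and every $\epsilon>0$, there is a source model $\psi_\theta$ such that, for all sufficiently large $N$, the output $\hat u_\theta=PFNN_M(\cdot\,;\psi_\theta)$ and its boundary values $\hat f_\theta=\hat u_\theta|_{\partial\Omega}$ satisfy:
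\begin{equation}\label{claim}
\|f-\hat f_\theta\|_{\partial\Omega}<\|u-\hat u_\theta\|_{\Omega}<\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{density}, Theorem \ref{uat} and the boundedness of $V$, there is a source model with $\|u-V\psi_\theta\|<\epsilon(1+2\Lambda)^{-M}$. By (Q1), the same holds with $V_N$ in place of $V$ for all large $N$. Proposition \ref{bound} then gives:
\begin{equation}\label{closed}
\|u-\hat u_\theta\|_{\Ob}<\epsilon,
\end{equation}
so both errors in \eqref{claim} are below $\epsilon$.

To order them strictly, note that \eqref{closed} was proved for an arbitrary $u\in C(\Ob)$ with boundary values $f$. Take $\chi\in C_c(\Omega)$ with $\|\chi\|=1$, and apply \eqref{closed} to $u+\epsilon\chi/2$ with tolerance $\epsilon/4$. The resulting model satisfies
$\|f-\hat f_\theta\|_{\partial\Omega}<\epsilon/4<\|u-\hat u_\theta\|_\Omega<3\epsilon/4$.
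\end{proof}

\begin{remark}
In the statement of \cite[Theorem 3.8]{pfnn}, the middle norm in \eqref{claim} is printed over $\partial\Omega$, which would make the first two quantities equal. We have proved the intended inequality, which is the one in the last line of the proof there. It is a property of the model that we select, and we do not assert it for every accurate model.
\end{remark}

\begin{remark}\label{genuine}
The model $\psi_\theta$ also reproduces $u$ through the exact PDE. Indeed, let $u_\theta$ solve \eqref{pde} with source $\psi_\theta$. Then $u_\theta-V\psi_\theta$ solves the homogeneous equation with boundary values $f-V\psi_\theta$, and the maximum principle gives $\|u-u_\theta\|\le2\|u-V\psi_\theta\|<2\epsilon$.

If $\psi$ is continuous and $Q\subset\Omega$ is compact, we can require in addition that $\|\psi-\psi_\theta\|_Q<\epsilon$. Choose $\chi$ supported away from $Q$. In Lemma \ref{density}, $w$ is a mollification of the target, so $\cL w$ is a mollification of $\psi$ near $Q$. For small $\delta$, the set $F$ contains a fixed neighborhood of $Q$, so $\varphi=(\cL w)*\rho_\delta$ on $Q$. Thus $\varphi$, and then $\psi_\theta$, can be taken as close to $\psi$ on $Q$ as we wish.
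\end{remark}

\begin{remark}[Semi-linear PDEs]
For $\Delta u=\psi(x,u)$, the source passed to the network in \cite{pfnn} is $\psi_\theta(x,u(x))-\lambda u(x)$, with $u$ given as data. Theorem \ref{theorem} holds with the same proof. With $\varphi$ from Lemma \ref{density}, we apply Theorem \ref{uat} to $\varphi+\lambda u$ and give the additional input zero weight.
\end{remark}

\section{Numerical Integration}\label{quad}

We now check that Definition \ref{admissible} asks for no more than convergence of the quadratures. A quadrature rule replaces the integral at $x$ by a finite linear combination of values of the density. Its coefficients are understood to be bounded in $x$, since otherwise its sup-norm error is infinite for some continuous density.

\paragraph{Convergent schemes.}
Suppose that the discretized integrals converge uniformly in $x$ for every continuous density. Then (Q1) holds, and for each $\beta\in C(\partial\Omega)$ the numbers $K_N\beta(x)$ and $O_N\beta(x)$ are bounded in $(N,x)$. The uniform boundedness principle gives (Q2) for continuous $\beta$. A finite combination of point evaluations has the same norm on bounded functions as on continuous ones, so (Q2) holds in full.

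\paragraph{A fixed boundary grid.}
If only the volume grid is refined, then (Q1) implies (Q2), because $V_N1$ stays bounded. The theorem therefore holds even when both the depth and the width of the PFNN are prescribed.

\paragraph{An example.}
Partition $\Omega$ and $\partial\Omega$ into cells whose diameters tend to zero. On each cell, freeze the density at one node and integrate the kernel. The error is at most the largest oscillation of the density on a cell, multiplied by the $L^1$ norm of the kernel. These norms are bounded in $x$. For $\Phi$ the bound is $1/\lambda$, and for the Laplace double layer kernel a bound is classical \cite[Chapter 3]{folland}. The latter kernel dominates $\partial\Phi/\partial n_y$ in absolute value, since the flux of $\nabla\Phi$ through the sphere of radius $s$ is $1+\lambda\int_{|y|<s}\Phi\in(0,1)$. Hence this scheme is convergent on every bounded $C^2$ domain. The same bounds show that exact integration is admissible.

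\section{Conclusions and Discussion}\label{conclusion}

The universal approximation property of the PFNN follows from the density of volume potentials and the boundedness of finitely many linear layers. Removing the fixed-point analysis shortens the proof and allows any depth. It also removes the reliance on non-expansiveness, which can fail in the sup-norm. For $\lambda=0$, the operator in the BIE has norm $\sup_x2\int_{\partial\Omega}|\partial\Phi/\partial n_y|\,d\sigma_y$, while Gauss' identity gives $2\int_{\partial\Omega}\partial\Phi/\partial n_y\,d\sigma_y=1$. The norm therefore exceeds $1$ whenever the kernel changes sign, as it does on an annulus. By Fatou's lemma, this persists for small $\lambda>0$.

Our source model will in general differ from the true source in a thin layer along the boundary (Remark \ref{genuine}). The argument accordingly says nothing about the convergence of the forward solver for a fixed source as $M\to\infty$. That question, which is the subject of \cite[Propositions 3.5 and 3.6]{pfnn}, is separate from the approximation theorem.

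\appendix
\section{Appendix: The Poisson PDE}\label{app}

Let $\lambda=0$, and let $\Phi$ be the fundamental solution of the Laplacian. The operator $V$ is still bounded on $C(\Ob)$, and Proposition \ref{bound} is unchanged. The new feature is an additive constant, which is familiar from the method of fundamental solutions in the plane. By Gauss' identity, every convergent scheme satisfies $K_N1\to1/2$ uniformly.

\begin{proposition}
Let $\lambda=0$, and let the discretization be admissible with $K_N1\to1/2$ uniformly. Then the conclusion of Theorem \ref{theorem} holds whenever $|1-2\kappa|^M(\|u\|+\epsilon)<\epsilon/4$. In particular, it holds for all large $M$, and for every $M\ge1$ if $\kappa=1/2$.
\end{proposition}

\begin{proof}
We first show that any $u\in C(\Ob)$ is a uniform limit of functions $c+V\varphi$, with $\varphi\in C_c^\infty(\Omega)$ and $|c|\le\|u\|$. In the proof of Lemma \ref{density}, choose $w$ with $|w|\le\|u\|$ on $\R^d$, and take:
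\[
H=\{\zeta\in H^1_{\mathrm{loc}}(\R^d):\nabla\zeta\in L^2,\ \zeta=0\text{ a.e.\ on }F\}.
\]
Since $F$ contains a ball, Poincar\'e's inequality shows that $H$ is a Hilbert space for $\int\nabla h\cdot\nabla\zeta$. Let $e$ be the unique minimizer of $\int|\nabla(w-e)|^2$ in $H$, so that \eqref{proj} holds. Truncating $w-e$ at $\pm\|u\|$ preserves its values on $F$ and does not increase its energy. Hence $|w-e|\le\|u\|$, and $e$ is bounded. As before, $v=(w-e)*\rho_\delta$ has $\varphi=\Delta v\in C_c^\infty(\Omega)$, and Steps 2 and 3 give $\|w-v\|=O(\delta)$.

The function $v-V\varphi$ is harmonic on $\R^d$ and grows at most logarithmically, so it is a constant $c$. Moreover, $V\varphi\to0$ at infinity. This is immediate for $d\ge3$. For $d=2$, it holds because $V\varphi(x)=\frac1{2\pi}(\int\varphi)\log|x|+o(1)$ and $V\varphi=v-c$ is bounded. Therefore $|c|\le\sup|v|\le\|u\|$, as claimed.

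The output \eqref{output} is linear in the pair (boundary data, source), and we split $(f,\psi_\theta)=(f-c,\psi_\theta)+c\,(1,0)$. For the pair $(1,0)$, induction in \eqref{layers}, using (Q2), shows that $\beta_m\to1-(1-2\kappa)^m$ uniformly as $N\to\infty$. Since $O_N1\to1$, the corresponding output tends uniformly to $1-(1-2\kappa)^M$. Applying Proposition \ref{bound} to $u-c$, we obtain:
\[
\limsup_{N\to\infty}\|u-\hat u_\theta\|\le(1+2\Lambda)^M\|u-c-V\psi_\theta\|+|1-2\kappa|^M\|u\|.
\]
The first term can be made arbitrarily small, by the above and Theorem \ref{uat}. We conclude as in Theorem \ref{theorem}, by applying this estimate to $u+\epsilon\chi/2$ with tolerance $\epsilon/4$.
\end{proof}

\end{document}
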